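# Inconsistency of Relaxed Kernel Variable Selection for Compositional Data via Amalgamation

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Ahn and Park (2023) select $m$ parts of a composition by minimizing a kernel conditional covariance after amalgamating the other parts. They prove that the search over subsets is consistent and compute with a continuous relaxation of it. They ask whether guarantees for stationary points under $\ell_1$ kernels carry over to this relaxation. We show that the relaxation can be inconsistent even when it is solved globally.

Fix $m\ge2$ signal variables, $q>m$ noise variables, a regular covariate law such as any Dirichlet law, a compact range of bandwidths, and the ridge rate of their consistency theorem. For the Gaussian kernel and sufficiently steep probit or bell-shaped regression functions, we identify the limit of the optimal weights. In an explicit probit model, $m-1$ signal variables end up ranked below every noise variable. In a bell-shaped model all $m$ do when $q\le m^{3/2}/4$, and the exponent $3/2$ is sharp within these two families. For $\ell_1$ kernels we construct polynomial regression functions with the same two failures, the second when $q\le m^2/2$. When all signals are lost and the covariates are uniform, the selected variables retain at most a fraction $(m/q)^2$ of the explainable variance.

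## 1. Introduction

A composition with $p$ parts is a point of the simplex

$$\Delta=\Big\{x\in\mathbb R^p \;\Big|\; \sum_i x_i=1,\ x_i\ge0\Big\}.$$

In microbiome studies the parts are relative abundances of taxa, and one looks for a few taxa that explain a response $Y$. Park et al. (2023) keep $m$ parts and merge the others into a remainder. They score each choice by the trace of a conditional covariance operator, and their Theorem 7 shows that minimizing the empirical score over subsets is consistent.

That search is too expensive in practice. Their algorithm instead optimizes weights in

$$\mathcal W=\Big\{w\in[0,1]^p\;\Big|\;\sum_i w_i\le m\Big\},\qquad x_w=(w\odot x,\ 1-w^Tx), \tag{1}$$

and rounds the result. Their consistency theorem does not cover this step. The obstacle they point to is nonconvexity, and they ask whether the results of Ruan et al. (2021) on stationary points extend to amalgamation.

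We show that removing this obstacle would not be enough, because the global minimizer can itself select the wrong variables. For binary $w$, the last coordinate of $x_w$ is the mass of the discarded parts. For fractional $w$, it is an adjustable linear index of all the parts. The optimal weights can then encode the coefficients of an index instead of the relevance of the variables.

### 1.1. Our Contributions

Let $q=p-m>m$. Call a signal variable *buried* if its weight is smaller than that of every noise variable. Under the assumptions of Section 3.1, with $p$ and $m$ fixed and $n\to\infty$, we prove the following.

- For the Gaussian kernel and steep probit or bell-shaped models, the optimal weights approach the solution set of an explicit finite-dimensional problem. That problem involves neither the covariate law nor the bandwidth (Theorem 3).
- For all $q>m\ge2$, there is a probit model that buries $m-1$ signals. There is a bell-shaped model that buries all $m$ if $q\le m^{3/2}/4$. If $q>m\sqrt{m+1}$, no steep model of either type buries all $m$ (Theorem 4).
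- For $\ell_1$ kernels, including the Laplace kernel, there is a polynomial model that buries $m-1$ signals, and one that buries all $m$ if $q\le m^2/2$ (Theorem 5).

In each example the subset search recovers the signal set. So Theorem 7 of Park et al. cannot be extended to their relaxation without further assumptions, and no guarantee of correct selection holds at all stationary points under $\ell_1$ kernels.

### 1.2. Related Works

**Guarantees for kernel feature selection.** The criterion comes from Fukumizu et al. (2009), and its Euclidean relaxation $x\mapsto w\odot x$ from Chen et al. (2017). Ruan et al. (2021) show that, with $\ell_1$ kernels, the stationary points reached by their algorithm exclude noise and recover main effects. Ruan et al. (2025) prove that population global minimizers have exactly the right support for small ridge, when the signal and noise variables are independent. Chen et al. (2023) obtain a counterpart for subspaces. None of these models has a remainder coordinate.

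**Negative results.** The closest counterexamples we know are those of Liu & Ruan (2024), who show that discrete and relaxed HSIC maximization can miss a relevant variable. There the criterion already fails on subsets, and conditional covariance minimization is the sound alternative. Here the failure is created by relaxing that sound criterion, and it can affect every selected variable. Paananen et al. (2019) give empirical evidence that learned length scales can misrank variables in Gaussian process regression.

**Soft amalgamation.** Park et al. (2025) replace subsets by column-stochastic matrices and prove consistency for a subspace. They observe that a two-part soft amalgamation can represent any linear index. The same fact underlies our examples. Their theory does not concern the rounding of (1).

## 2. The Remainder Coordinate as a Linear Index

Take $p=10$, $m=4$, $X$ uniform on $\Delta$, and

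$$P(Y=1\mid X)=\Phi\big(\lambda(3X_1-X_2-X_3-X_4)\big),$$

where $\Phi$ is the standard normal distribution function. Write $z=x_w\in\mathbb R^{11}$. With the correct weights $w=(1,1,1,1,0,\dots,0)$, the index is $3z_1-z_2-z_3-z_4$, which has squared slope $12$. The weights

$$w^*=(1,0,0,0,\tfrac12,\dots,\tfrac12)$$

are also feasible. With them the same index is $2z_1-2z_{11}+1$, which has squared slope $8$.

Both representations are exact, but the second is smoother, and the ridge penalty prefers it. Theorem 4(a) shows that, for the kernel $e^{-\gamma\|z-z'\|^2}$ and $\lambda^2>\gamma/2$, the optimal weights converge to $w^*$. Three of the four signal variables then rank last. If the remainder coordinate is deleted from (1), the weights converge to the correct ones (Section 4.1). So the remainder coordinate is the cause of the failure.

## 3. Kernel Variable Selection with Relaxed Weights

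### 3.1. Setting

Let $\mathcal S=\{1,\dots,m\}$ and $\mathcal N=\{m+1,\dots,p\}$, with $q=|\mathcal N|>m\ge2$. We write $x(A)=\sum_{i\in A}x_i$, $x_A$ for a subvector, and $\mathbf 1_A$ for an indicator vector. On $\mathcal U=\{u\in\mathbb R^p\mid\sum_i u_i=0\}$, define

$$T_wu=(w\odot u,\,-w^Tu),\qquad M_w(u)=\|T_wu\|^2=\sum_iw_i^2u_i^2+(w^Tu)^2 .$$

Then $x_w-x'_w=T_w(x-x')$.

Fix $\Gamma=[\gamma_0,\gamma_1]\subset(0,\infty)$. We consider the Gaussian kernels $e^{-\gamma\|z-z'\|^2}$ with $\gamma\in\Gamma$, and the $\ell_1$ kernels

$$k_\mu(z,z')=\int e^{-\gamma\|z-z'\|_1}\,\mu(d\gamma),$$

where $\mu$ is a probability measure on $\Gamma$. A point mass gives the Laplace kernel.

Given $n$ i.i.d. observations, let $\mathbf Y$ be the centered response vector and $G_{X_w}$ the centered Gram matrix. Throughout, $\hat w_n$ is any global minimizer over $\mathcal W$ of

$$\hat J(w)=\epsilon_n\mathbf Y^T(G_{X_w}+n\epsilon_nI)^{-1}\mathbf Y. \tag{2}$$

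This is problem (17) of Park et al. (2023). All our results assume the following.

**(A1)** The law of $X$ has support $\Delta$, and it dominates a positive multiple of Lebesgue measure on some relatively open subset. The response lies in $[0,1]$ and has regression function $f(x)=\mathbb E[Y\mid X=x]$.

**(A2)** $\epsilon_n\to0$ and $n^{1/2}\epsilon_n\to\infty$. The kernel parameter $\gamma_n$ or $\mu_n$ may depend on the data in any way, within the range above.

Assumption (A1) covers Dirichlet and logistic-normal laws, with or without extra mass on compositions containing zeros. The response may be binary. The rate in (A2) is that of Theorem 7 of Park et al.

**Definition 1.** An analytic function $f$ has *signal set* $\mathcal S$ if it is a function of $x_{\mathcal S}$ and, for all $i\in\mathcal S$ and $j\in\mathcal N$, its derivative along $e_i-e_j$ is not identically zero. An index $i\in\mathcal S$ is *buried* by $w$ if $w_i<\min_{j\in\mathcal N}w_j$.

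Any other set of at most $m$ indices omits some $i\in\mathcal S$ and some $j\in\mathcal N$, so it does not determine $f$. For a fixed kernel, Propositions 5 and 8 of Park et al. therefore show that the subset search returns $\mathcal S$ with probability tending to one.

A *monotone rounding* returns at most $m$ indices and never includes an index while omitting one of larger weight. Examples are taking the $m$ largest weights and taking a nearest binary point of $\mathcal W$. Since $q>m$, a monotone rounding never selects a buried index.

### 3.2. A Comparison Inequality

Let $\mathcal H$ be the RKHS of the kernel on $\mathbb R^{p+1}$, and let $\mathrm{Var}_n$ denote empirical variance. The representer theorem gives the familiar identity

$$\hat J(w)=\min_{h\in\mathcal H}\ \mathrm{Var}_n\big(Y-h(X_w)\big)+\epsilon_n\|h\|^2 .$$

Let $\hat h_n$ attain this minimum at $\hat w_n$, and put $V(w,h)=\mathrm{Var}(f(X)-h(X_w))$.

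**Lemma 2.** *There are random variables $\delta_n=O_P(n^{-1/2})$ such that, for all $w\in\mathcal W$ and $h\in\mathcal H$,*

$$V(\hat w_n,\hat h_n)+(\epsilon_n-\delta_n)\|\hat h_n\|^2\le V(w,h)+(\epsilon_n+\delta_n)\|h\|^2+2\delta_n. \tag{3}$$

Whenever all weights are positive, $x\mapsto x_w$ is injective and loses no information. The choice among such weights is thus made by the vanishing ridge term. Lemma 2 shows that under (A2) the sampling error is smaller still.

## 4. Main Results

All proofs are in the appendix.

### 4.1. The Limit of the Weights for the Gaussian Kernel

Let $x^0\in\mathbb R^p$ satisfy $\sum_i x^0_i=1$, and let $B\ne0$ be a positive semidefinite quadratic form on $\mathcal U$. We consider two models.

- **Probit:** $f(x)=\Phi(\beta^T(x-x^0))$, with $B(u)=(\beta^Tu)^2$.
- **Bell-shaped:** $f(x)=\exp(-B(x-x^0)/2)$.

Define

$$Q(w)=\inf\{c\ge0\mid B\le c\,M_w\text{ on }\mathcal U\},\qquad Q^*=\min_{w\in\mathcal W}Q(w).$$

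The function $Q$ is lower semicontinuous, and $0<Q^*<\infty$. In the probit model, $Q(w)$ is the least squared slope with which the index can be written in terms of $x_w$. We call the model *steep* if $Q^*>4\gamma_1$.

**Theorem 3.** *Assume (A1), (A2), Gaussian kernels, and a steep probit or bell-shaped model. Then the distance from $\hat w_n$ to $\operatorname{argmin}_{\mathcal W}Q$ tends to zero in probability.*

The proof uses only that $x_w$ is affine in $x$ and continuous in $w$. It therefore also applies to the Euclidean relaxation, with $M_w(u)=\|w\odot u\|^2$. Suppose that $\beta$ has support $\mathcal S$ and $\sum_i\beta_i=0$. Testing with $u=\beta$ gives $Q(w)\ge\|\beta\|^2$ for that relaxation, with equality only at $w=\mathbf 1_{\mathcal S}$. This justifies the comparison in Section 2.

### 4.2. How Many Signal Variables Can Be Lost

**Theorem 4.** *Assume (A1), (A2), Gaussian kernels, and $q>m\ge2$.*

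*(a) Let $0<\eta\le(m-1)/q$ and $\lambda>\sqrt{2\gamma_1}$. The probit model with*

$$\beta=\lambda(2-\eta,\underbrace{-\eta,\dots,-\eta}_{m-1},0,\dots,0)$$

*is steep and has signal set $\mathcal S$. In probability,*

$$\hat w_n\to(1,\underbrace{0,\dots,0}_{m-1},\eta,\dots,\eta).$$

*(b) If $q\le m^{3/2}/4$, there is a steep bell-shaped model with signal set $\mathcal S$ for which $\hat w_n$ converges in probability to a vector that buries all of $\mathcal S$.*

*(c) If $q>m\sqrt{m+1}$, then in every steep probit or bell-shaped model with signal set $\mathcal S$, the $m$ largest weights include a signal variable with probability tending to one.*

Within these steep models, the worst-case number of signals among the $m$ largest weights is therefore zero when $q\le m^{3/2}/4$. It is exactly one when $q>m\sqrt{m+1}$.

One might try to repair the rounding by selecting weights that differ from the common noise level in either direction. However, the proof of (b) also gives a model in which more than a quarter of the signal variables have exactly the same limiting weight as the noise variables. In that model the limit of $\hat w_n$ does not determine $\mathcal S$.

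### 4.3. The Laplace Kernel and Other $\ell_1$ Kernels

**Theorem 5.** *For every $\Gamma$ and all $q>m\ge2$, there is a polynomial $f:\Delta\to[0,1]$ with signal set $\mathcal S$ such that, under (A1), (A2) and $\ell_1$ kernels, $\hat w_n$ buries at least $m-1$ signal variables with probability tending to one.*

*If $q\le m^2/2$, then $f$ can be chosen so that all $m$ are buried. In both cases, $f$ can also be chosen so that every signal variable is correlated with $Y$ when $X$ is uniform.*

Complete failure thus occurs already for $m=3$ and $p=7$. The same $f$ works for every covariate law in (A1).

Global minimizers are stationary points. So Theorem 5 answers the question of Park et al. negatively, when it is read as a question about all stationary points. Selecting the support of $\hat w_n$, as Ruan et al. do, fails too, because the support contains every noise variable.

The failure occurs under favorable conditions. For uniform $X$ and binary $Y$, each signal has a main effect, and the noise sub-composition $X_{\mathcal N}/X(\mathcal N)$ is independent of $(X_{\mathcal S},Y)$.

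### 4.4. The Cost in Prediction

For a set $A$ of indices, let $\mathcal R(A)=\mathrm{Var}(\mathbb E[Y\mid X_A])$. This is the reduction in the population criterion obtained by selecting $A$.

**Corollary 6.** *Let $X$ be uniform. In the models of Theorems 4(b) and 5 that bury all signals, any monotone rounding $\hat{\mathcal S}$ of $\hat w_n$ satisfies, with probability tending to one,*

$$\hat{\mathcal S}\cap\mathcal S=\emptyset\qquad\text{and}\qquad\mathcal R(\hat{\mathcal S})\le(m/q)^2\,\mathcal R(\mathcal S).$$

At the largest permitted $q$, the retained fraction is $O(1/m)$ for the Gaussian kernel and $O(1/m^2)$ for $\ell_1$ kernels.

## 5. Conclusion and Future Works

The consistency of variable selection via amalgamation does not survive the relaxation (1). For both Gaussian and $\ell_1$ kernels, exact optimization followed by rounding can return only noise variables, on data where the subset search succeeds.

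Our results concern global minimizers in fixed dimension, and they give no explicit sample size. They do not contradict the good performance in the simulations of Park et al. Nor do they exclude that gradient descent from a suitable starting point stops at a local minimizer with a better ranking. It remains open whether such a starting point can be chosen in general, and how far the range $q\le m^2/2$ in Theorem 5 can be extended.

# Appendix

## A. Proof of Results

Constants $C$ may depend on $p$, $\Gamma$ and the model, but not on $n$.

### A.1. Proof of Lemma 2

We first reduce to a single RKHS. A function in the Gaussian RKHS with parameter $\gamma$ has the form $h_1(\sqrt\gamma\,\cdot)$, where $h_1$ has the same norm for parameter $1$. The spectral density of $k_\mu$ is at most $C$ times that of the Laplace kernel with parameter $1$, so its RKHS embeds in that Laplace RKHS with uniformly bounded norm.

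Let $\phi$ be the feature map for parameter $1$. Put $\Psi=(Y,1,\phi(\sqrt\gamma X_w))$ in the Gaussian case and $\Psi=(Y,1,\phi(X_w))$ in the $\ell_1$ case. The tensor $\Psi\otimes\Psi$ is bounded, and it is Hölder-$\frac12$ in $(w,\gamma)$ in Hilbert–Schmidt norm, uniformly in the data.

Let $Z_n=\sqrt n(P_n-P)(\Psi\otimes\Psi)$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), for every $a\ge1$ the $a$-th moments of $Z_n$ are bounded, and those of its increments over distance $s$ are $O(s^{a/2})$. These bounds are uniform in $n$. Kolmogorov's continuity criterion with large $a$ gives $\sup_{w,\gamma}\|Z_n\|=O_P(1)$. Hence

$$|(P_n-P)(Y-c-h(X_w))^2|\le O_P(n^{-1/2})\,(1+c^2+\|h\|^2),$$

uniformly in $c$, $h$, $w$ and the kernel.

The empirical and population variances are both minima over $|c|\le1+\|h\|$. They therefore differ by at most $\delta_n(1+\|h\|^2)$, with $\delta_n=O_P(n^{-1/2})$. Also,

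$$\mathrm{Var}(Y-h(X_w))=\mathbb E\,\mathrm{Var}(Y\mid X)+V(w,h).$$

Optimality of $(\hat w_n,\hat h_n)$ now gives (3). $\square$

By (A2), every subsequence has a further subsequence on which $\delta_n/\epsilon_n\to0$ almost surely. To locate $\hat w_n$ in probability, it thus suffices to locate its limit along any sequence on which (3) holds, $\delta_n=o(\epsilon_n)$, and both $\hat w_n$ and the kernel parameter converge. For $\mu_n$, convergence is weak convergence. We call such a sequence *regular*.

### A.2. Proof of Theorem 3

Take a regular sequence with $\hat w_n\to w$ and $\gamma_n\to\gamma$. Fix $\theta\in(0,1)$ and put

$$d_n=\frac{\log(1/\epsilon_n)}{\log\log(1/\epsilon_n)},\qquad R=\frac{Q^*}{2\gamma}-1>1 .$$

We will use that $C^{d_n}=\epsilon_n^{-o(1)}$, and that $j!=\epsilon_n^{-\kappa+o(1)}$ when $j\sim\kappa d_n$.

We also use the following description of the Gaussian RKHS (Steinwart et al., 2006). For any center $z^0$ and any orthonormal coordinates, its elements are the functions

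$$h(z^0+z)=e^{-\gamma_n\|z\|^2}\sum_\alpha c_\alpha z^\alpha\quad\text{with}\quad\|h\|^2=\sum_\alpha\frac{\alpha!\,c_\alpha^2}{(2\gamma_n)^{|\alpha|}}<\infty. \tag{4}$$

By Cauchy–Schwarz,

$$\Big|\sum_{|\alpha|=j}c_\alpha z^\alpha\Big|\le\|h\|\,\frac{(2\gamma_n\|z\|^2)^{j/2}}{\sqrt{j!}}. \tag{5}$$

Since $\binom{2i}{i}\le4^i$, the homogeneous terms of $e^{\gamma_n\|z\|^2}$ satisfy the same bound with $1$ in place of $\|h\|$.

Let $f_0=f$ in the bell-shaped model and $f_0=f-\frac12$ in the probit model. For any quadratic form $M$,

$$e^{\gamma_nM(u)}f_0(x^0+u)=
\begin{cases}
\displaystyle\sum_i\frac{(\gamma_nM(u)-B(u)/2)^i}{i!}&\text{(bell-shaped)},\\[3mm]
\displaystyle\frac{\beta^Tu}{\sqrt{2\pi}}\sum_i\int_0^1\frac{(\gamma_nM(u)-s^2B(u)/2)^i}{i!}\,ds&\text{(probit)}.
\end{cases}\tag{6}$$

**Step 1: a competitor.** Let $Q(w^*)=Q^*$. Then $B(u)=\tilde B(T_{w^*}u)$ for a form $\tilde B$ on $\mathbb R^{p+1}$ with eigenvalues in $[0,Q^*]$. In the probit model we take $\tilde B(z)=(\tilde\beta^Tz)^2$, where $\beta^Tu=\tilde\beta^TT_{w^*}u$.

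In (6), replace $M(u)$, $B(u)$ and $\beta^Tu$ by $\|z\|^2$, $\tilde B(z)$ and $\tilde\beta^Tz$. In eigencoordinates of $\tilde B$, the exponentials that occur are $\exp(\sum_i a_iz_i^2)$ with $|a_i|\le\gamma_nR_n$, where $R_n=Q^*/(2\gamma_n)-1$. The monomial $z^{2\alpha}$ of such an exponential contributes

$$\prod_i\binom{2\alpha_i}{\alpha_i}\Big(\frac{a_i}{2\gamma_n}\Big)^{2\alpha_i}\le R_n^{2|\alpha|}$$

to the squared norm in (4). The linear factor in the probit case costs a further factor $O(1+|\alpha|)$. So the terms of degree $j$ contribute at most $C(1+j)^CR_n^j$.

Truncate the series at degree $\lceil(1+\theta)d_n\rceil$, and define $h$ by (4) with $z^0=x^0_{w^*}$. Then $\|h\|^2\le R^{(1+\theta+o(1))d_n}$. Each omitted term of degree $j$ is at most $C^j/\sqrt{j!}$ on the simplex, so $V(w^*,h)\le\epsilon_n^{1+\theta-o(1)}$. By (3),

$$\|\hat h_n\|^2\le R^{(1+\theta+o(1))d_n},\qquad V(\hat w_n,\hat h_n)\le\epsilon_n^{1-o(1)}. \tag{7}$$

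**Step 2: the fit reproduces the Taylor coefficients.** Let $c_n$ be the mean of $f_0(X)-\hat h_n(X_{\hat w_n})$ over $X$, so that $|c_n|\le1+\|\hat h_n\|$. Define

$$D(u)=e^{\gamma_nM_{\hat w_n}(u)}\big[f_0(x^0+u)-c_n-\hat h_n((x^0+u)_{\hat w_n})\big],$$

and let $D_j$ be its homogeneous term of degree $j$. By (5), (6) and (7),

$$|D_j(u)|\le\epsilon_n^{-o(1)}\,C^j\|u\|^j/\sqrt{j!}.$$

Hence the Taylor polynomial of degree $\lceil d_n\rceil$ is within $\epsilon_n^{1/2-o(1)}$ of $D$ on $\Delta-x^0$. By (7) and (A1), the $L^2$ norm of this polynomial on a fixed cube in $\mathcal U$ is at most $\epsilon_n^{1/2-o(1)}$.

Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree $d\ge1$ are at most $C^d$ times its $L^2$ norm on a fixed cube. Therefore, for each fixed $u$,

$$\max_{j\le d_n}|D_j(u)|\le\epsilon_n^{1/2-o(1)}. \tag{8}$$

**Step 3: comparison of growth rates.** Suppose that $Q(w)>Q^*$. Choose $u$ with $B(u)>Q^*M_w(u)$, and put $b=B(u)$ and $a=\gamma M_w(u)$. Then $b>4a$.

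Take $j\sim(1-\theta)d_n$, with $j\equiv0\pmod 4$ in the bell-shaped model and $j\equiv1\pmod4$ in the probit model. Let $A_j$ be the term of degree $j$ in (6), with $M=M_{\hat w_n}$, evaluated at $u$. Stirling's formula gives

$$\liminf\big|\sqrt{j!}\,A_j\big|^{2/j}\ge b-2a .$$

In the probit case this holds because the integrand is an even power, so the integral can be restricted to $s$ near $1$.

On the other hand, (5) and (8) give

$$\big|\sqrt{j!}\,A_j\big|\le(1+2\|\hat h_n\|)(2a+o(1))^{j/2}+\epsilon_n^{\theta/2-o(1)}.$$

The last term, raised to the power $2/j$, tends to zero. Using (7), we get $b-2a\le2aR^{(1+\theta)/(1-\theta)}$. Letting $\theta\to0$ yields

$$b\le2a(1+R)=Q^*M_w(u),$$

a contradiction. $\square$

### A.3. Proof of Theorem 4

We use two elementary facts. First, if a linear form $\ell$ satisfies $\ell(u)^2\le cM_w(u)$ on $\mathcal U$, then $\ell(u)=\langle g,T_wu\rangle$ for some $g$ with $\|g\|^2\le c$. Second,

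$$M_w(e_i-e_j)=2(w_i^2-w_iw_j+w_j^2)\le2\max(w_i,w_j)^2. \tag{9}$$

**Part (a).** The signal set is $\mathcal S$ because $\beta$ has support $\mathcal S$. Let $w^*$ be the claimed limit, which lies in $\mathcal W$. On $\mathcal U$ we have $\beta^Tu=\lambda(u_1+w^{*T}u)$. Hence $B\le2\lambda^2M_{w^*}$, with equality at $e_1-e_2$, and so $Q(w^*)=2\lambda^2$.

Suppose that $Q(w)\le2\lambda^2$, and write $\beta^Tu=\langle g,T_wu\rangle$ with $\|g\|^2\le2\lambda^2$. Since $\beta^T(e_1-e_2)=2\lambda$, inequality (9) forces equality in Cauchy–Schwarz. Thus $g=\lambda T_w(e_1-e_2)$, and $(w_1,w_2)$ is one of $(1,0)$, $(1,1)$ and $(0,1)$. It follows that, for some $c$,

$$e_1+w^*=w_1^2e_1-w_2^2e_2+(w_1-w_2)w+c\mathbf 1 .$$

Recall that $\eta<1$.

- In the case $(1,1)$, we get $c=1$, and the noise coordinates give $\eta=1$. This is impossible.
- In the case $(0,1)$, we get $c=2$, and the noise weights equal $2-\eta>1$. This is also impossible.
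- In the case $(1,0)$, we get $c=0$ and $w=w^*$.

So $w^*$ is the unique minimizer, and $Q^*=2\lambda^2>4\gamma_1$. Theorem 3 applies.

**Part (b).** The conditions $m<q\le m^{3/2}/4$ force $m\ge18$. Split $\mathcal S$ into $\mathcal S_0$ and $\mathcal S_1$, of sizes $m_0=m-m_1$ and $m_1=\lfloor m/4\rfloor+1$. Put

$$\tau=\Big(\frac1{m_0}+\frac1{m_1-1}\Big)^{1/2}.$$

The ratio $y=(m_1-1)/(m-1)$ lies in $[0.2,0.3]$, where $y(1-y)^3\ge0.1$. Hence

$$m_0/\tau=(m-1)^{3/2}\sqrt{y(1-y)^3}\ \ge\ 0.29\,m^{3/2}>q+1. \tag{10}$$

Let $P=m_1+q$ and $t=m/P$. For $0<s\le t$, put $t_s=(m-m_1s)/q$ and define

$$w^{(s)}=s\mathbf 1_{\mathcal S_1}+t_s\mathbf 1_{\mathcal N},\qquad B_s(u)=s^2\sum_{i\in\mathcal S_1}u_i^2+\frac{t_s^2}{q}u(\mathcal N)^2+\big(s\,u(\mathcal S_1)+t_s\,u(\mathcal N)\big)^2 .$$

Then $w^{(s)}\in\mathcal W$, and it buries all of $\mathcal S$ when $s<t$. Also $B_s\le M_{w^{(s)}}$, with equality for vectors that are constant on $\mathcal N$. Since $u(\mathcal N)=-u(\mathcal S)$, the form $B_s$ depends only on $u_{\mathcal S}$. It is positive at $e_i-e_j$ for all $i\in\mathcal S$ and $j\in\mathcal N$.

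We claim that, for $s\le t$ close enough to $t$, the only $w\in\mathcal W$ with $B_s\le M_w$ is $w^{(s)}$. Part (b) then follows from Theorem 3 with $B=\lambda^2B_s$, $s<t$ and $\lambda^2>4\gamma_1$. The choice $s=t$ gives the model mentioned after the theorem, whose limit does not depend on which indices outside $\mathcal S_0$ form $\mathcal S_1$.

*The case $s=t$.* Let $B_t\le M_w$. By (9), all but at most one index of $\mathcal S_1$ has weight at least $t$. Let $A$ consist of $m_1-1$ such indices, and let $A'$ consist of the $q+1$ indices outside $\mathcal S_0\cup A$. The budget gives

$$w(\mathcal S_0)+w(A')\le(q+1)t. \tag{11}$$

By Cauchy–Schwarz, $B_t(u)\ge t'^2u(\mathcal S_0)^2$, where $t'=t\sqrt{1+1/P}$. So there are $a,c\in\mathbb R$ and $b\in\mathbb R^p$ with

$$t'\mathbf 1_{\mathcal S_0}=w\odot g+c\mathbf 1,\qquad g=a\mathbf 1+b,\qquad a^2+\|b\|^2\le1 .$$

Since $\|b\|\le1$, the averages of $g$ over $\mathcal S_0$, $A$ and $A'$ differ pairwise by at most $\tau$. In each case below we apply Jensen's inequality to $1/|g_i|$.

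- Suppose $c=-\alpha t\le0$. Then $g_i\le\alpha$ on $A$, so the other two averages are at most $\alpha+\tau$. By (10),
$$w(\mathcal S_0)+w(A')\ge t\,\frac{m_0+(q+1)\alpha}{\alpha+\tau}>(q+1)t .$$
This contradicts (11).

- Suppose $0<c<t'$. Then $g$ is positive on $\mathcal S_0$ and negative on $A'$, so both averages have modulus at most $\tau$. Hence
$$w(\mathcal S_0)+w(A')\ge\frac{m_0(t'-c)+(q+1)c}{\tau}\ge\frac{m_0t}{\tau}>(q+1)t .$$
This again contradicts (11).

- Suppose $c\ge t'$. Outside $\mathcal S_0$ we have $w_i=c/|g_i|$, and the average of $|g_i|$ there is at most $|a|+\|b\|/\sqrt P\le\sqrt{1+1/P}$. These weights therefore sum to at least $Pt=m$. The budget forces equality, including in Jensen's inequality. So $w=w^{(t)}$.

*The case $s<t$.* By compactness, all solutions of $B_s\le M_w$ tend to $w^{(t)}$ as $s\uparrow t$. For $s$ near $t$, a solution therefore has smaller weights on $\mathcal S_0$ than anywhere else.

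Fix $j\in\mathcal S_0$ and $G\in\{\mathcal S_1,\mathcal N\}$. Let $H$ be the harmonic mean of $w$ on $G$, and let $H^*$ be the value of $w^{(s)}$ on $G$. For

$$u=\sum_{i\in G}\frac{H}{|G|w_i}\,e_i-e_j\in\mathcal U,$$

the inequalities $0\le w_j\le H$ give

$$H^{*2}\Big(1+\frac1{|G|}\Big)\le B_s(u)\le M_w(u)=\frac{H^2}{|G|}+w_j^2+(H-w_j)^2\le H^2\Big(1+\frac1{|G|}\Big).$$

Thus $H\ge H^*$ for both groups. The arithmetic mean is at least the harmonic mean, with equality only for constant weights. Since $w^{(s)}$ exhausts the budget, $w=w^{(s)}$.

**Part (c).** Here $B$ depends only on $u_{\mathcal S}$. Let $w$ minimize $Q$, and suppose that $\max_{\mathcal S}w_i<1$. We show that $\max_{\mathcal S}w_i>\max_{\mathcal N}w_j$.

Let $H\le m/q<1$ be the harmonic mean of the noise weights, taken to be zero if one of them vanishes. Let $w'$ be $w$ with all noise weights replaced by $H$.

Given $u\in\mathcal U$, form $\bar u$ by spreading $u(\mathcal N)$ evenly over $\mathcal N$. Form $u'$ by spreading it in proportion to $1/w_j$, or by placing it on a coordinate of zero weight if there is one. Then

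$$B(u)=B(u'),\qquad M_w(u')=M_{w'}(\bar u)\le M_{w'}(u),$$

so $Q(w')\le Q(w)$. If the noise weights were unequal, $\kappa w'$ would be feasible for some $\kappa>1$. Then $Q(\kappa w')=Q(w')/\kappa^2$ would contradict minimality. So all noise weights equal $H$.

If also $\max_{\mathcal S}w_i\le H$, then

$$M_w(\bar u)=\sum_{\mathcal S}w_i^2u_i^2+\frac{H^2}{q}u(\mathcal S)^2+\Big(\sum_{\mathcal S}(w_i-H)u_i\Big)^2\le H^2(m+1)\,M_{\mathbf 1_{\mathcal S}}(u).$$

Since $H^2(m+1)<1$, this gives $Q(\mathbf 1_{\mathcal S})<Q(w)$, a contradiction.

All minimizers therefore lie in the relatively open subset of $\mathcal W$ on which $\max_{\mathcal S}w_i>m/(m+1)$ or $\max_{\mathcal S}w_i>\max_{\mathcal N}w_j$. At most $m$ weights can exceed $m/(m+1)$, so on this set the $m$ largest weights include a signal. Theorem 3 completes the proof. $\square$

### A.4. An Alignment Lemma for $\ell_1$ Kernels

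Fix $v\in\mathbb R^p$ and $I\subset\{1,\dots,p\}$. Put $J=\{0\}\cup I$, $r=|J|$ and $L(x)=(v^Tx,x_I)\in\mathbb R^J$. On $\mathcal U$, define the linear forms

$$\ell_0(u)=v^Tu,\qquad \ell_i(u)=u_i,\qquad \xi=\sum_{j\in J}\ell_j.$$

We assume:

**(U)** If $T\subset\{0,\dots,p\}$, $|T|\le r$ and $\xi\in\mathrm{span}\{\ell_j\mid j\in T\}$, then $T=J$.

This implies that the $\ell_j$ with $j\in J$ are linearly independent, and that $\ell_0$ is not a multiple of any other $\ell_i$. Call $w$ *aligned* if $w=bv+c\mathbf 1$, and in that case put

$$\Pi(w)=|b|\prod_{i\in I}w_i.$$

**Lemma 7.** *Assume (U). Let $w^*\in\mathcal W$ be aligned, have a zero coordinate, and satisfy $\Pi(w^*)>0$. Let $0<\theta<1$, and let $O$ be an open set containing all aligned $w\in\mathcal W$ with $\Pi(w)\ge\theta\,\Pi(w^*)$.*

*Then there is a polynomial $F$ with the following property. Under (A1), (A2) and $\ell_1$ kernels, $P(\hat w_n\in O)\to1$ whenever*

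$$f(x)=a\,[F(L(x))+\kappa\, v^Tx]+a',$$

*with $a\ne0$ and $|\kappa|$ sufficiently small.*

*Proof.* We build a function from a cusp, which forces alignment, and a fast oscillation, which forces $\Pi$ to be large. We then approximate it by a polynomial.

For aligned $w$, the Laplace kernel factorizes as

$$e^{-\gamma\|T_wu\|_1}=\prod_{j=0}^pe^{-\sigma_j|\ell_j(u)|},\qquad\sigma_0=\gamma|b|,\quad\sigma_i=\gamma w_i. \tag{12}$$

The kernel $e^{-\sigma|t-t'|}$ on $\mathbb R$ has squared RKHS norm $\frac1{2\sigma}\int(g'^2+\sigma^2g^2)$. The Laplace RKHS is the tensor product of these spaces.

**Step 1: the function and its cost at $w^*$.** Fix $\theta'\in(\theta,1)$, and choose $\tau>0$ with $(1+\gamma_1\tau/2)^p<1/\theta'$. Since $w^*$ has a zero coordinate, there is an interior point $x^0$ of $\Delta$ with $w^{*T}x^0<\tau$. Complete $y=L(x)$ to affine coordinates $(y,y')$ on the affine hull of $\Delta$.

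Choose a smooth function $\chi(y)$ with $\int\chi^2=1$ and a smooth probability density $\rho'(y')$. Take their compact supports so close to the coordinates of $x^0$ that

- $\rho=\chi\otimes\rho'$ is supported in $\Delta$, and
- $w^{*T}x<\tau$ whenever $\chi(L(x))\neq0$.

The second requirement can be met because $w^{*T}x$ is an affine function of $y_0$. For large $\omega$, define

$$F_\omega(y)=\chi(y)\cos\Big(\omega\sum_{j\in J}y_j\Big)+|y_0-v^Tx^0|^{3/4},\qquad U_\omega=\frac{\omega^{2r}}{2\theta'\,\Pi(w^*)} .$$

Let $\mathcal B$ be the tensor product of the Sobolev spaces $H^1$ on the sides of a box containing $L(\Delta)$. It embeds in the continuous functions, and polynomials are dense in it. It contains $F_\omega$ because $3/4>1/2$. Writing $\|\cdot\|_\gamma$ for the Laplace norm, define

$$N(F)=\sup_{\gamma\in\Gamma}\ (2\gamma)^{r/2}\inf\{\|h\|_\gamma\mid h(x_{w^*})=F(L(x))\text{ on }\Delta\}.$$

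Each $y_j$ is an affine function of its own coordinate of $x_{w^*}$, with $y_0$ corresponding to the remainder. To represent $F$, extend it to $\mathbb R^J$ and multiply it, in each other coordinate $z_i$, by a cutoff equal to one on $[0,1]$. This shows that $N$ is a continuous seminorm on $\mathcal B$.

For the oscillating term we may instead use the cutoffs $e^{-\gamma\,\mathrm{dist}(z_i,[0,\tau])}$, each of squared norm $1+\gamma\tau/2$. The full mixed derivative dominates the tensor norm, and $\prod_{j\in J}2\sigma_j=(2\gamma)^r\Pi(w^*)$. So this term has a representation of squared norm at most

$$(1+o(1))\,(1+\gamma_1\tau/2)^p\,\frac{\omega^{2r}}{2(2\gamma)^r\,\Pi(w^*)},$$

uniformly in $\gamma$. The cusp does not depend on $\omega$. Hence $N(F_\omega)^2<U_\omega$ for large $\omega$.

Put $c_\mu=\int(2\gamma)^r\mu(d\gamma)$. For a signed measure $\nu$ on $\Delta$, put

$$\mathcal E_{w,\mu}(\nu)=\iint k_\mu(x_w,x'_w)\,\nu(dx)\,\nu(dx').$$

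In Steps 2 and 3 we show, for $F=F_\omega$ and large $\omega$, that the condition

$$\Big(\int F\circ L\,d\nu\Big)^2\le\frac{U_\omega}{c_\mu}\,\mathcal E_{w,\mu}(\nu)\quad\text{for all }\nu\text{ of total mass zero} \tag{13}$$

implies $w\in O$.

**Step 2: condition (13) forces alignment.** Suppose that $w$ is not aligned. Then $\ell_0$ is not a multiple of any of the $p+1$ forms $u_1,\dots,u_p,w^Tu$. For each of these forms, choose $a_j\in\mathcal U$ in its kernel with $\ell_0(a_j)=1$.

For small $s>0$, let $\nu_s$ be the signed measure that takes the iterated forward difference at $x^0$ with steps $sa_1,\dots,sa_{p+1}$. It annihilates every function of a single one of these forms. On its support,

$$k_\mu(x_w,x'_w)=1-\bar\gamma\sum_iw_i|x_i-x_i'|-\bar\gamma\,|w^T(x-x')|+O(s^2),$$

where $\bar\gamma$ is the mean of $\mu$. Therefore $\mathcal E_{w,\mu}(\nu_s)=O(s^2)$.

On the other hand,

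$$\int F_\omega\circ L\,d\nu_s=c_ps^{3/4}+O(s^{p+1}),$$

where $c_p$ is the $(p+1)$-st forward difference of $t^{3/4}$ at $0$. It is nonzero because the $(p+1)$-st derivative has constant sign on $(0,\infty)$. So (13) fails as $s\to0$.

**Step 3: condition (13) forces $\Pi(w)\ge\theta\,\Pi(w^*)$.** Let $w$ be aligned. The estimates in this step are uniform in $w$ and $\gamma$. Take

$$\nu=\rho(y,y')\cos\Big(\omega\sum_{j\in J}y_j\Big)\,dy\,dy'.$$

By the Riemann–Lebesgue lemma, $\int F_\omega\circ L\,d\nu\to\frac12$. The total mass of $\nu$ decays faster than any power of $\omega$. Subtracting a point mass makes it zero and affects none of the estimates.

As in Ruan et al. (2021), we use the Cauchy spectral representation. The kernel (12) equals $\mathbb E\,e^{i\Xi(u)}$, where $\Xi=\sum_jZ_j\ell_j$ and the $Z_j$ are independent Cauchy variables of scales $\sigma_j$. Identify linear forms with their coefficients in $(y,y')$, and let $\psi=|\hat\rho|^2$, with $\hat\rho(\zeta)=\int e^{i\zeta\cdot(y,y')}\rho$. By symmetry of $\Xi$ and rapid decay of $\hat\rho$,

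$$\mathcal E_{w,\delta_\gamma}(\nu)=\tfrac12\,\mathbb E\,\psi(\Xi-\omega\xi)+o(\omega^{-2r}).$$

Fix a small $\varepsilon>0$ and let $T=\{j\mid|Z_j|>\varepsilon\omega\}$. By rapid decay, we may restrict the expectation to the event $\|\Xi-\omega\xi\|\le\varepsilon\omega$. On this event, $\xi$ is within $C\varepsilon$ of the span of $\{\ell_j\mid j\in T\}$. There are finitely many such spans, so for small $\varepsilon$ the form $\xi$ belongs to this one.

Suppose first that $T\ne J$. Choose $T'\subset T$ indexing a basis of the span. By (U), $|T'|\ge r$ and $|T|\ge r+1$. In the region $|Z_j|>\varepsilon\omega$, each Cauchy density is $O(\omega^{-2})$, and the region has probability $O(\omega^{-1})$. The integrals of $\psi$ over translates of the span are uniformly bounded. Integrating first over the variables in $T'$, we find that this $T$ contributes

$$O\big(\omega^{-2|T'|-(|T|-|T'|)}\big)=O(\omega^{-2r-1}).$$

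Suppose next that $T=J$. Linear independence gives $Z_j\ge(1-C\varepsilon)\omega$ for $j\in J$. The joint density of these variables is then at most

$$\prod_{j\in J}\frac{\sigma_j}{\pi(1-C\varepsilon)^2\omega^2}.$$

Since $|\hat\rho'|\le1$, the integral of $\psi$ over these variables is at most $\int|\hat\chi|^2=(2\pi)^r$.

Let $\omega\to\infty$ and then $\varepsilon\to0$, and integrate over $\mu$. This gives

$$\mathcal E_{w,\mu}(\nu)\le\tfrac12\,\omega^{-2r}\big(c_\mu\Pi(w)+o(1)\big).$$

Condition (13) now implies $\Pi(w)\ge\theta'\,\Pi(w^*)-o(1)$. Fix $\omega$ so large that the right side is at least $\theta\,\Pi(w^*)$ and $N(F_\omega)^2<U_\omega$.

**Step 4: passage to polynomials and to the estimator.** Condition (13) is closed in $(F,w,\mu)$, and $(w,\mu)$ ranges over a compact set. So there is an open neighborhood of $F_\omega$ in $\mathcal B$ on which $N(F)^2<U_\omega$ and (13) still implies $w\in O$. This neighborhood contains a polynomial $F$, together with $F+\kappa y_0$ for small $|\kappa|$.

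Let $F$ be any member of the neighborhood. Put $g=F\circ L$, and let $f=ag+a'$. We use the standard criterion that $g$ lies in the RKHS of a kernel $K$ with squared norm at most $U$ exactly when $K-g\otimes g/U$ is positive semidefinite (Paulsen & Raghupathi, 2016). It shows that

$$e^{-\gamma\|x_{w^*}-x'_{w^*}\|_1}-(2\gamma)^r\,g(x)g(x')/U_\omega$$

is positive semidefinite for each $\gamma\in\Gamma$. Integrating over $\mu_n$ and using the criterion again, we get $g(x)=h(x_{w^*})$ for some $h\in\mathcal H$ with $\|h\|^2\le U_\omega/c_{\mu_n}$.

Take a regular sequence with limit $(w,\mu)$. Applying (3) to $(w^*,ah)$ gives

$$\limsup\|\hat h_n\|^2\le a^2U_\omega/c_\mu,\qquad V(\hat w_n,\hat h_n)\to0.$$

The functions $x\mapsto\hat h_n(x_{\hat w_n})$ are then uniformly bounded and uniformly Hölder-$\frac12$. A subsequence converges uniformly. Since $X$ has full support, the limit is $f$ plus a constant. Passing to the limit in

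$$\Big(\int\hat h_n(x_{\hat w_n})\,\nu(dx)\Big)^2\le\|\hat h_n\|^2\,\mathcal E_{\hat w_n,\mu_n}(\nu)$$

gives (13). Hence $w\in O$. $\square$

### A.5. Proof of Theorem 5

We apply Lemma 7 twice. Each time, $v$ has support $\mathcal S$, $I\subset\mathcal S$ and $r\le m$.

To check (U), suppose that $|T|\le r$ and

$$v+\mathbf 1_I=\alpha v+\sum_{i\in T\setminus\{0\}}\alpha_ie_i+c\mathbf 1,$$

where $\alpha=0$ unless $0\in T$. Some noise index lies outside $T$, so $c=0$. If $\alpha=1$, then $T\supset J$, and so $T=J$. It remains to exclude $\alpha\ne1$ in each construction.

**Burying $m-1$ signals.** Take $I=\emptyset$ and $v=e_1-\eta\mathbf 1_{\mathcal S\setminus\{1\}}$ with $\eta>0$. If $\alpha\neq1$, then $T\supset\mathcal S$, which is impossible since $r=1$. So (U) holds.

For small $\eta$, the vector $w^*=(v+\eta\mathbf 1)/(1+\eta)$ is feasible and has a zero coordinate. Moreover, $\Pi(w^*)=1/(1+\eta)>m/q$.

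Consider an aligned feasible $w$ with $b\le0$. From $w_1\ge0$ we get $c\ge|b|$, and the budget gives $qc\le m$. Hence $\Pi(w)\le m/q$. For $\theta$ near one, $\Pi(w)\ge\theta\,\Pi(w^*)$ therefore forces $b>0$, which buries $2,\dots,m$. Take $O$ to be the open set on which these indices are buried.

**Burying all signals.** Let $m<q\le m^2/2$, so that $m\ge3$. Split $\mathcal S$ into $\mathcal S_0$ and $\mathcal S_1$, of sizes $m_0=\lfloor m/2\rfloor+1$ and $m_1=m-m_0$. Then $m_0>m_1\ge1$ and

$$p-m_0=q+m_1\le m(m+2)/2\le2m_0(m_1+1). \tag{14}$$

Take $I=\mathcal S_1$ and $v=\mathbf 1_{\mathcal S_0}+\eta\mathbf 1_{\mathcal S_1}$ with $0<\eta<1$. If $\alpha\ne1$, then $T$ contains $\mathcal S_0$ together with either $0$ or all of $\mathcal S_1$. This gives $|T|\ge m_0+1>r$. So (U) holds.

Let $t=m/(p-m_0)$ and $w^*=t(\mathbf 1-v)$. This vector is feasible and vanishes on $\mathcal S_0$, and

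$$\Pi(w^*)=t^{m_1+1}(1-\eta)^{m_1}.$$

Consider an aligned feasible $w$ with $b\ge0$, and let $s$ be its weight on $\mathcal S_1$. The budget reads $ps+m_0'b\le m$, where $m_0'=m_0-\eta(p-m_1)$ is positive for small $\eta$. The inequality of arithmetic and geometric means gives

$$\Pi(w)=bs^{m_1}\le\frac1{m_0'}\Big(\frac{m_1}{p}\Big)^{m_1}\Big(\frac{m}{m_1+1}\Big)^{m_1+1}\le\frac{m^{m_1+1}}{2m_0'(m_1+1)\,p^{m_1}} .$$

As $\eta\to0$, the ratio of this bound to $\Pi(w^*)$ tends to

$$\frac{p-m_0}{2m_0(m_1+1)}\Big(\frac{p-m_0}{p}\Big)^{m_1},$$

which is less than one by (14). For small $\eta$ and $\theta$ near one, $\Pi(w)\ge\theta\,\Pi(w^*)$ therefore forces $b<0$, which buries all of $\mathcal S$. Take $O$ to be the open set on which all of $\mathcal S$ is buried.

**Signal set and main effects.** In both constructions, $v_i\ne0$ for $i\in\mathcal S$. So $F\circ L+\kappa v^Tx$ has signal set $\mathcal S$ for all but finitely many $\kappa$.

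For uniform $X$, the covariance $\mathrm{Cov}(v^TX,X_i)$ is a positive multiple of $v_i-p^{-1}\sum_jv_j$. This is nonzero for all $i\in\mathcal S$ when $\eta$ is small. Excluding finitely many more values of $\kappa$ makes every signal correlated with $Y$. Finally, choose $a\neq0$ and $a'$ so that $f$ takes values in $[0,1]$. $\square$

### A.6. Proof of Corollary 6

With probability tending to one, $\hat{\mathcal S}\subset\mathcal N$. Since $\mathcal R$ is monotone, it suffices to bound $\mathcal R(A)$ for a fixed $A\subset\mathcal N$ with $|A|=m$. We use the classical computation of canonical correlations for Dirichlet variables.

Put $Z=X(\mathcal S)$ and $Z'=X(A)$. Given $X_{\mathcal N}$, the vector $X_{\mathcal S}/Z$ is uniform on its simplex. Hence $\mathbb E[f(X)\mid X_{\mathcal N}]=g(Z)$ for some $g$, and $\mathrm{Var}\,g(Z)\le\mathcal R(\mathcal S)$.

Given $X_A$, the ratio $Z/(1-Z')$ has the $\mathrm{Beta}(m,q-m)$ law. Therefore

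$$\mathbb E[Z^j\mid X_A]=\frac{(m)_j}{(q)_j}(1-Z')^j,$$

where $(\cdot)_j$ is the rising factorial.

The pair $(Z,Z')$ is exchangeable, so $g\mapsto\mathbb E[g(Z)\mid Z'=\cdot\,]$ is self-adjoint. It preserves polynomial degree. The orthogonal polynomials of $Z$ thus form a complete system of eigenfunctions, with eigenvalues $(-1)^j(m)_j/(q)_j$. For $j\ge1$ these have modulus at most $m/q$. Hence

$$\mathcal R(A)\le(m/q)^2\,\mathrm{Var}\,g(Z)\le(m/q)^2\,\mathcal R(\mathcal S).\qquad\square$$
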